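\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Price of Tuning a Continuous Exploration Rate\\ in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of LinUCB depends strongly on its exploration rate. Kang, Hsieh and Lee (2024) proposed to tune this rate online over an interval, obtained a regret bound of $\tilde O(T^{3/4})$, and left lower bounds for continuous candidate spaces open. For Gaussian noise of non-negligible variance, we determine up to logarithmic factors all dimension-free guarantees that are possible in terms of the regret $R$ of the best rate in the interval. They form the one-parameter family
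$\min\{T,\;B+T(R/B^2)^{1/3}+TR^3/B^2\}$.
For each $B$, one tuner attains this bound for all $R$ simultaneously, and no algorithm whose regret is $B$ on the easiest instances does better. In particular, if some rate has regret $\sqrt T$ at the horizon, the minimax regret is $\tilde\Theta(T^{5/6})$. If some rate has regret $\sqrt t$ at every time $t$, it is $\tilde\Theta(T^{2/3})$. The upper bounds need no Lipschitz or switching assumption. The lower bounds hold against all algorithms, and their benchmark is the unmodified LinUCB.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear contextual bandit, a learner repeatedly chooses one of several feature vectors and observes a noisy linear function of its choice. The standard algorithm, LinUCB \citep{li2010,abbasi2011}, adds to each estimated reward a multiple $\alpha$ of its uncertainty. The value of the exploration rate $\alpha$ prescribed by theory grows with the dimension, and on a given instance a much smaller value is often far better. One would therefore like to learn a good rate during the interaction.

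\citet{kang2024} posed this problem over a continuous search space $A$. Their Continuous Dynamic Tuning (CDT) framework treats the hyperparameters as the arms of a switching Lipschitz bandit. Their Theorem 4.2 bounds its regret by $\tilde O(T^{(p+2)/(p+3)})$ for $p$ hyperparameters, which is $\tilde O(T^{3/4})$ for LinUCB. They emphasize that a tuner should need only one good candidate in $A$, and they list lower bounds for model selection with continuous candidates as an open direction.

To ask how far this bound can be improved, one must first say what a good candidate is. Their theorem assumes that $A$ contains the theoretical rate, and its constants depend on the dimension. Under those conventions the right endpoint of $A$ already has regret $\tilde O(\sqrt T)$ without any tuning \citep{abbasi2011}. Tuning is useful when some rate performs much better than the dimension-dependent theory predicts. We therefore call a candidate good when its \emph{actual} regret is small, and study the following question. If LinUCB has regret at most $R$ for some unknown $\alpha\in A$, what regret can be guaranteed in terms of $R$ and $T$ alone?

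We answer this question up to logarithmic factors for Gaussian noise. Our contributions are the following.

1) We prove that the law of an $n$-round run of LinUCB hardly changes when $\alpha$ moves by much less than $n^{-1/2}$. From this we build a tuner which, for any chosen $B\ge1$, has regret
\[
\tilde O\big(B+T(R/B^2)^{1/3}+TR^3/B^2\big)
\]
for all $R$ simultaneously (Theorem~\ref{thm:upper}).

2) We prove a matching lower bound for every algorithm (Theorem~\ref{thm:lower}). The proof constructs instances on which LinUCB converts the digits of its own exploration rate into the location of a hidden optimal arm.

3) We deduce that the minimax regret for known $R$ is $\tilde\Theta(\min\{T,R^{1/5}T^{3/5}+RT^{1/3}\})$. A candidate with regret $\sqrt T$ thus yields $T^{5/6}$, and $T^{3/4}$ is out of reach. If a candidate has regret $\sqrt t$ at all times $t$, the exponent $3/4$ can be improved to $2/3$ and no further (Section~\ref{subsec:cons}).

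\textbf{Notations:} We write $\norm{x}$ for the Euclidean norm, $\norm{x}_V=\sqrt{x^\top Vx}$, $[n]=\{1,\dots,n\}$ and $\ell=\ln T$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ell$. The positive constants $c$ and $C$ may change from line to line. They, and all implied constants, depend only on the interval $A$ and the norm bound $S$ defined below, and never on the dimension or the number of arms. We assume throughout that $T$ exceeds such a constant.

\section{Related Work}\label{sec:related}

Online tuning of contextual bandits over a finite candidate set was studied by \citet{bouneffouf2020} and \citet{ding2022}, and over a continuous set by \citet{kang2024}. It is a special case of bandit model selection \citep{agarwal2017,pacchiano2020a,pacchiano2020b,cutkosky2020}. Closest to our benchmark is \citet{pacchiano2024}, who compete with the realized regret of $k$ base learners and use confidence scaling as a running example. If one learner has regret at most $D\sqrt t$ for all $t$, they obtain $\tilde O(Dk\sqrt T+D^2\sqrt{kT})$. Such bounds grow polynomially in $k$ and give nothing for an interval. A geometric grid suffices to compete with the smallest \emph{valid} confidence width \citep{pacchiano2020b}, but the best width need not be valid. Invalid widths were recently analyzed by \citet{benyahmed2026}, who show that they succeed on curved action sets and can lock onto a suboptimal vertex of a polytope.

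On the negative side, \citet{pacchiano2020a} show that model selection can cost $\sqrt T$ even when one base learner has logarithmic regret. Pareto frontiers are known for favored arms \citep{lattimore2015}, nested policy classes \citep{marinov2021} and unknown dimension \citep{zhu2022}. In these lower bounds the candidates may differ in their arms, policies or features. Ours all run one algorithm on the same features and differ in a single scalar. For that situation, the only lower bound we know is due to \citet{sharma2025}: no tuner of UCB achieves asymptotic regret ratio one on all Gaussian instances. They also observe that the Lipschitz assumption of \citet{kang2024} can fail for Bernoulli rewards. For LinUCB we obtain a polynomial separation together with its exact order. The other open direction of \citet{kang2024}, non-stationary Lipschitz bandits, is studied by \citet{nguyen2025} and is not our subject.

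Several of our tools are borrowed. The shifted confidence index comes from \citet{lattimore2015} and \citet{cutkosky2020}, and the latter also duplicate learners to boost the probability of a good run. Replaying past policies is a variant of the smoothing of \citet{pacchiano2020a}. The final step of each lower bound is the usual argument with a rarely pulled arm \citep{auer2002,lattimore2015}. The new ingredients are the resolution bound for $\alpha$, the multi-scale truncation that it permits, and the two families of hard instances.

\section{Preliminaries}\label{sec:pre}

Fix an interval $A=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+$, and a norm bound $S\ge10\alpha_-$. For example, one may take $S=1$ and the interval $[0.1,5]$ used in the experiments of \citet{kang2024}. An \emph{instance} consists of a dimension $d$, a distribution $\mathcal D$ over finite nonempty lists of vectors in the unit ball of $\R^d$, a parameter $\theta$ with $\norm\theta\le S$, and a noise level $\sigma\in[1/\ell,1]$. In round $t\in[T]$ the learner sees an independent action set $\X_t\sim\mathcal D$, pulls $x_t\in\X_t$ and observes
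\[
y_t=x_t^\top\theta+\sigma\xi_t,\qquad \xi_t\sim N(0,1)\text{ independently.}
\]
The regret of an algorithm $\pi$ after $n$ rounds is $R_n(\pi)=\E\sum_{t\le n}(\max_{x\in\X_t}x^\top\theta-x_t^\top\theta)$. It is at most $2Sn$.

LinUCB$(\alpha)$ pulls the first arm of $\X_t$ that maximizes the index
\[
U_t(x)=x^\top\hat\theta_t+\alpha\norm{x}_{V_t^{-1}},\qquad
V_t=I+\sum_{s<t}x_sx_s^\top,\qquad
\hat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s .
\]
We write $R_n(\alpha)$ for its regret when it is run alone, and $R_n^*=\min_{\alpha\in A}R_n(\alpha)$. The minimum exists because $R_n(\alpha)$ is continuous in $\alpha$, by Lemma~\ref{lem:tv}. The best dimension-free guarantee that $\pi$ satisfies is its \emph{profile}
\[
W_\pi(R)=\sup\{R_T(\pi):\text{ instances with }R_T^*\le R\}.
\]
Our results describe the possible profiles through the function
\begin{equation}\label{eq:phi}
\Phi(B,R)=\min\Big\{T,\;B+T\Big(\frac R{B^2}\Big)^{1/3}+\frac{TR^3}{B^2}\Big\}.
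\end{equation}
Our tuner knows $A$, $S$ and $T$. The lower bounds also allow the algorithm to know $\mathcal D$ and $\sigma$. They use $\sigma=1/\ell$. After rescaling the rewards, this is the same as unit noise with $\alpha$ and $\norm\theta$ of order $\log T$.

\section{Main Results}\label{sec:main}

We first present the tuner, then the matching lower bound, and finally the consequences for the exponent $3/4$.

\subsection{A Multi-Scale Tuner}\label{subsec:upper}

Multiplying $\alpha$ by $1+\zeta$ has the same effect on LinUCB as dividing all rewards by $1+\zeta$. Under Gaussian noise, such a rescaling cannot be detected in $n$ rounds when $\zeta\ll\sigma/\sqrt n$. Hence $\tilde O(M)$ grid points represent the whole interval for $M^2$ rounds.

One grid for the entire horizon would have about $\sqrt T$ points, and allowing each of them regret $R=\sqrt T$ would already cost $T$. Algorithm~\ref{alg} uses grids at all scales instead. A copy of LinUCB at level $M$ learns only during the $M^2$ calls for which its grid is accurate. Afterwards it repeats the policies that it has already used. Here a \emph{policy} is a map from action sets to arms, such as the maximizer of $U_t$.

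\begin{algorithm}[t]
\caption{Multi-Scale Tuning with Replay}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$, interval $A$, norm bound $S$, budget $B\ge1$.
\For{each level $M\in\{1,2,4,\dots\}$ with $M\le\sqrt B$}
\State Set $\zeta_M=1/(4M(1+S\ell))$ and $G_M=A\cap\{\alpha_+(1+\zeta_M)^{-i}:i=0,1,\dots\}$.
\State For each $\alpha\in G_M$, create $\lceil\log_2T\rceil$ copies of LinUCB$(\alpha)$ of level $M$.
\EndFor
\State Let $K$ be the number of copies, $M_k$ the level of copy $k$, and $\Gamma=\sqrt{2(S^2+1)\ln(2KT^2)}$.
\State Set $n_k=Y_k=0$ for all $k\in[K]$.
\For{$t=1$ \textbf{to} $T$}
\State Before seeing $\X_t$, choose a copy $k$ with the largest score, where the score is $+\infty$ if $n_k=0$ and otherwise
\[
\frac{Y_k+B/M_k+\Gamma\sqrt{n_k}}{n_k}-\frac{M_k}{B}.
\]
\If{$n_k<M_k^2$}
\State Play the current policy of copy $k$ and pass $(x_t,y_t)$ to that copy only. \Comment{Learning}
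\Else
\State Play the policy that copy $k$ used in its call number $1+(n_k\bmod M_k^2)$. \Comment{Replay}
\EndIf
\State Set $n_k\gets n_k+1$ and $Y_k\gets Y_k+y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $B\ge1$, the profile of Algorithm~\ref{alg} satisfies
\[
W(R)\le C\ell^4\,\Phi(B,R)\qquad\text{for all }R\ge1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses no property of LinUCB other than its behavior under rescaling of the rewards.

\subsection{A Matching Lower Bound}\label{subsec:lower}

Since Theorem~\ref{thm:upper} uses so little about LinUCB, one might expect the linear structure, or the sharing of data between candidates as in CDT, to allow a better bound. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
Let $\pi$ be any algorithm and let $B=\max\{1,W_\pi(1)\}$. Then
\[
W_\pi(R)\ge c\,\ell^{-2}\,\Phi(B,R)\qquad\text{for all }R\ge C\ell .
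\]
\end{theorem}

Consequently, for every algorithm $\pi$ there is a budget for which Algorithm~\ref{alg} has profile at most $C\ell^6W_\pi(R)$ at all $R\ge C\ell$. Enlarging the search space can only decrease $R_T^*$, so the lower bound persists when further hyperparameters, such as the regularizer, are tuned as well.

The proof is in Appendix~\ref{app:lower}, and we outline it here, ignoring logarithms. Most rounds teach LinUCB one coordinate of $\theta$, which serves as a unit against which $\alpha$ is measured. We design arms whose indices, as functions of $\alpha$, are nearly the tangent lines of a parabola. At time $t$, the unexplored arm with the largest index is tangent at a point within $t^{-1/2}$ of $\alpha$. So LinUCB really does resolve $\alpha$ to the precision that Section~\ref{subsec:upper} allows.

For the cubic term of \eqref{eq:phi}, we offer $N\approx B$ such arms with probability $q$ and make one of them much better than the rest. An algorithm with budget $B$ cannot afford to try them all, and loses $qT$. The right $\alpha$ loses $qt_0$ up to time $t_0$ and then searches only $N/\sqrt{t_0}$ arms. Both costs equal $R$ when $q=R^3/B^2$.

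For the middle term, the arm selected at time $t_0\approx M^2$ is pulled only once. This pull shifts the ridge estimate so that LinUCB commits to one of $M$ further arms, whose means differ by $\eps\approx M/B$. Any other algorithm must find that arm statistically, and loses $\eps T$. The right $\alpha$ loses only $\eps M^2$, which equals $R$ when $M=(RB)^{1/3}$.

\subsection{How Far the Exponent $3/4$ Can Be Improved}\label{subsec:cons}

The proofs for this subsection are in Appendix~\ref{app:cons}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] For $R\ge C\ell$,
\[
\inf_\pi W_\pi(R)=\tilde\Theta\big(\min\{T,\;R^{1/5}T^{3/5}+RT^{1/3}\}\big).
\]
\item[(b)] Fix $\eta>0$ and let $T$ be large. If $W_\pi(\sqrt T)\le T^{1-\eta}$, then $W_\pi(1)\ge c\,T^{3/4+\eta/2}/\ell$.
\item[(c)] If $C\ell\le d\le T^{1/5}$, every algorithm has regret at least $c\sqrt{dT}/\ell$ on some $d$-dimensional instance with $R_T^*\le C\ell$.
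\end{enumerate}
\end{corollary}

By (a), the optimal regret is $T^{3/5}$ when the best rate has logarithmic regret, and $T^{5/6}$ when it has regret $\sqrt T$. A dimension-free bound of $\tilde O(T^{3/4})$ is possible exactly when $R=\tilde O(T^{5/12})$. By (b), a tuner that gains a polynomial factor over linear regret whenever a $\sqrt T$ candidate exists must lose more than $T^{3/4}$ on an instance where the best rate loses at most one. By (c), even in low dimension, a rate with logarithmic regret does not protect against the usual $\sqrt{dT}$ lower bound.

The exponent does improve if a candidate is good at all times.

\begin{theorem}\label{thm:anytime}
Let $D\ge1$. Over the instances for which some $\alpha\in A$ satisfies $R_t(\alpha)\le D\sqrt t$ for all $t\in[T]$, the minimax regret is $\tilde\Theta(\min\{T,DT^{2/3}\})$.
\end{theorem}

Finally, some assumption on the noise is necessary, because the noise is what makes the interval searchable.

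\begin{proposition}\label{prop:noiseless}
If $\sigma=0$ is allowed, then every algorithm has regret at least $cT$ on some instance with a fixed action set and $R_T^*\le C$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We have characterized, up to logarithmic factors, the dimension-free guarantees for competing with the best exploration rate of LinUCB in an interval. Both the upper and the lower bounds reflect the fact that $t$ noisy rounds determine the rate to precision about $t^{-1/2}$. This gives tight bounds for a basic case of the continuous model selection problem raised by \citet{kang2024}.

\paragraph{Limitations and future works:} Our lower bounds do not contradict Theorem 4.2 of \citet{kang2024}. The hard instances have dimension growing with $T$, their theoretical exploration rate lies outside $A$, and we do not impose the Lipschitz and switching assumptions. Algorithm~\ref{alg} keeps many copies of LinUCB and serves to establish the rates; we have not tested it empirically. We leave open the upper bounds for non-Gaussian noise, nonlinear links and a tuned regularizer, as well as the rates for a bounded number of arms per round.

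\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Agarwal et al.(2017)]{agarwal2017} A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[Auer et al.(2002)]{auer2002} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Ben Yahmed et al.(2026)]{benyahmed2026} A. Ben Yahmed, M. Abeille, D. Janz and C. Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
\bibitem[Bouneffouf and Claeys(2020)]{bouneffouf2020} D. Bouneffouf and E. Claeys. Hyper-parameter tuning for the contextual bandit. arXiv preprint, 2020.
\bibitem[Cutkosky et al.(2020)]{cutkosky2020} A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
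\bibitem[Ding et al.(2022)]{ding2022} Q. Ding, Y. Kang, Y.-W. Liu, T. C. M. Lee, C.-J. Hsieh and J. Sharpnack. Syndicated bandits: A framework for auto tuning hyper-parameters in contextual bandit algorithms. \emph{NeurIPS}, 2022.
\bibitem[Kang et al.(2024)]{kang2024} Y. Kang, C.-J. Hsieh and T. C. M. Lee. Online continuous hyperparameter optimization for generalized linear contextual bandits. \emph{TMLR}, 2024. arXiv:2302.09440.
\bibitem[Lattimore(2015)]{lattimore2015} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Li et al.(2010)]{li2010} L. Li, W. Chu, J. Langford and R. Schapire. A contextual-bandit approach to personalized news article recommendation. \emph{WWW}, 2010.
\bibitem[Marinov and Zimmert(2021)]{marinov2021} T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Nguyen et al.(2025)]{nguyen2025} N. Nguyen, S. Gaucher and C. Vernade. Non-stationary Lipschitz bandits. arXiv preprint, 2025.
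\bibitem[Pacchiano et al.(2020a)]{pacchiano2020a} A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesv\'ari. Model selection in contextual stochastic bandit problems. \emph{NeurIPS}, 2020.
\bibitem[Pacchiano et al.(2020b)]{pacchiano2020b} A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
\bibitem[Pacchiano et al.(2024)]{pacchiano2024} A. Pacchiano, C. Dann and C. Gentile. Data-driven online model selection with regret guarantees. \emph{AISTATS}, 2024.
\bibitem[Sharma and Suggala(2025)]{sharma2025} D. Sharma and A. S. Suggala. Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926, 2025.
\bibitem[Zhu and Nowak(2022)]{zhu2022} Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. \emph{AISTATS}, 2022.
\end{thebibliography}

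\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Useful Lemmas}

Let $\mu^*=\E\max_{x\in\X}x^\top\theta$, where $\X\sim\mathcal D$. The gap of a policy $\psi$ is $\Delta(\psi)=\mu^*-\E[\psi(\X)^\top\theta]\in[0,2S]$. An algorithm that fixes its policy $\psi_t$ before seeing $\X_t$ has regret $\E\sum_t\Delta(\psi_t)$. Both LinUCB and Algorithm~\ref{alg} are of this kind.

\begin{lemma}\label{lem:tv}
For $\alpha>0$ and $\zeta\ge0$, the laws of $(\psi_1,\dots,\psi_n)$ under LinUCB$(\alpha)$ and LinUCB$((1+\zeta)\alpha)$ are within total variation distance $\zeta\sqrt n\,(1+S/\sigma)$.
\end{lemma}

\begin{proof}
The index of LinUCB$((1+\zeta)\alpha)$ computed from rewards $y_s$ is $1+\zeta$ times the index of LinUCB$(\alpha)$ computed from rewards $y_s/(1+\zeta)$, so the two indices define the same policy. It therefore suffices to compare the trajectories of LinUCB$(\alpha)$ in the original environment and in the one whose rewards are divided by $1+\zeta$. For an arm with mean $m\in[-S,S]$,
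\[
\mathrm{KL}\Big(N(m,\sigma^2)\,\Big\|\,N\big(\tfrac m{1+\zeta},\tfrac{\sigma^2}{(1+\zeta)^2}\big)\Big)
=\zeta+\frac{\zeta^2}2-\ln(1+\zeta)+\frac{\zeta^2m^2}{2\sigma^2}
\le\zeta^2\Big(1+\frac{S^2}{2\sigma^2}\Big).
\]
The action sets have the same law in both environments. By the chain rule, the divergence between the $n$-round trajectories is at most $n$ times this bound. Pinsker's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:master}
Let $1\le B\le T$. Suppose that a level $M$ and a number $r>0$ satisfy $R^*_{M^2}\le r\le B/(4M)$. Then the regret of Algorithm~\ref{alg} is at most $CB\ell^4+T\eta$, where $\eta=4r/M^2+M/B$.
\end{lemma}

\begin{proof}
A copy is chosen before the action set is seen. We may thus give each copy its own independent sequence of action sets and noise variables, to be consumed as the copy is called. This defines, for all $n\le T$, the total reward $Y_k(n)$ and the total gap $L_k(n)$ of the first $n$ calls of copy $k$.

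Given the past of a copy, its next reward minus $\mu^*-\Delta(\psi)$, where $\psi$ is its next policy, is centered and sub-Gaussian with variance proxy $S^2+1$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:conc}
|Y_k(n)-n\mu^*+L_k(n)|\le\Gamma\sqrt n\qquad\text{for all }k\in[K],\ n\in[T].
\end{equation}

Let $\alpha$ attain $R^*_{M^2}$. By Markov's inequality, the first $M^2$ policies of LinUCB$(\alpha)$ have total gap at most $4r$ with probability at least $3/4$. The grid $G_M$ contains a point of $[\alpha,(1+\zeta_M)\alpha]$. By Lemma~\ref{lem:tv} and $1/\sigma\le\ell$, the same event has probability at least $1/2$ at that point. The copies are independent, so with probability at least $1-1/T$ some copy $k^*$ of level $M$ has $L_{k^*}(M^2)\le4r$. Assume this event and \eqref{eq:conc}. Their failure adds at most $4S$ to the regret.

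Because of the cyclic replay, $L_{k^*}(n)\le4r+4rn/M^2$ for every $n$. Since $4r\le B/M$, \eqref{eq:conc} shows that the score of $k^*$ is always at least $\mu^*-\eta$.

Consider a copy $k$ that is called $n+1\ge2$ times in total. At its last call its score was at least $\mu^*-\eta$. By \eqref{eq:conc},
\[
L_k(n)\le n\eta+\frac B{M_k}+2\Gamma\sqrt n-\frac{nM_k}B\le n\eta+(1+\Gamma^2)\frac B{M_k}.
\]
The last call of any copy adds at most $2S\le2SB/M_k$. The total gap of all rounds is therefore at most $T\eta+(1+\Gamma^2+2S)B\sum_k1/M_k$. There are $O(\ell)$ levels, and level $M'$ has $O(M'\ell^2)$ copies. Hence $\sum_k1/M_k=O(\ell^3)$ and $\Gamma^2=O(\ell)$.
\end{proof}

\subsection{Proof of the Theorem}

If $B>T$ or $B<4R$, then $\Phi(B,R)\ge T/16$ and the trivial bound $2ST$ suffices. Otherwise let $m=\min\{(RB)^{1/3},B/(4R)\}\ge1$. We have $m\le(RB)^{1/4}(B/(4R))^{1/4}\le\sqrt B$, so the largest power of two $M\le m$ is a level. On an instance with $R_T^*\le R$ we have $R^*_{M^2}\le R\le B/(4M)$, so Lemma~\ref{lem:master} applies with $r=R$. Finally,
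\[
\eta\le\frac{16R}{m^2}+\frac mB\le17\Big(\frac R{B^2}\Big)^{1/3}+\frac{256R^3}{B^2},
\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Conventions and a Useful Lemma}\label{app:dial}

Dividing $\theta$, $\sigma$ and $A$ by $\alpha_-$ leaves the actions of LinUCB unchanged and divides all regrets by $\alpha_-$. We work in these units. Thus $\min A=1$, every $\norm\theta\le10$ is allowed, and $\sigma=1/(\alpha_-\ell)$. Fix $\beta\in(1,1.01]$ in the interior of $A$, and put
\[
\kappa=\sqrt{2/3},\quad\rho=\kappa\beta^{1/3},\quad\gamma=\kappa\beta^{2/3},
\qquad\text{so that}\qquad 0.81<\kappa<\rho<\gamma<\kappa\beta<0.83 .
\]
The symbol $o(1)$ denotes a number or vector whose size is bounded by a function of $T$ and $A$ that tends to zero as $T\to\infty$. The bound is uniform over rounds and over all parameters of the constructions. In the inductions below it is derived afresh from the data in each round, so errors do not accumulate.

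Let $e_0$ be a unit vector. An \emph{axis arm} is a vector $\nu e_0$ with $0<\nu\le1$. For $u\in[0,1/\ell]$ and a unit vector $w\perp e_0$, define the \emph{dial arm}
\[
x(u,w)=a(u)e_0+b(u)w,\qquad a(u)=-\beta u-u^2/2,\qquad b(u)=\kappa+u .
\]
It is \emph{fresh} if $w$ is orthogonal to all arms pulled so far. Note that $a(u)=o(1)$, $a(u)\le0$ and $b(u)=\kappa+o(1)$. For $u^*\in[0,1/\ell]$, the rate $\alpha=\beta+u^*$ lies in $A$ and satisfies
\begin{equation}\label{eq:parabola}
a(u)+\alpha b(u)=\alpha\kappa+\tfrac12(u^*)^2-\tfrac12(u-u^*)^2 .
\end{equation}

We use Theorem 1 of \citet{abbasi2011} in dimension one. It states that if each $\nu_s$ is determined by the history and $x_s$, then with probability at least $1-\delta$, for all $t$,
\[
\Big(\sum_{s<t}\nu_s\xi_s\Big)^2\le Q_t\ln(Q_t/\delta^2),\qquad Q_t=1+\sum_{s<t}\nu_s^2 .
\]
In both constructions the action set equals $\{e_0\}$ with probability at least $1/2$. Call a run \emph{clean} if:
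\begin{enumerate}
\item[(i)] $|\xi_s|\le\sqrt{6\ell}$ for all $s\le T$, so that $\sigma\xi_s=o(1)$;
\item[(ii)] for every $t\in[\ell^2,T]$, at least $t/4$ earlier rounds had action set $\{e_0\}$;
\item[(iii)] the inequality above holds with $\delta=T^{-2}$ for the one or two sequences $\nu_s\in[-1,1]$ named in the construction, so that $\sigma\sum_{s<t}\nu_s\xi_s=o(1)\sqrt{Q_t}$ for $t\le T$.
\end{enumerate}
By the Gaussian tail bound and Hoeffding's inequality, a run is clean with probability $1-O(T^{-2})$. The other runs contribute $o(1)$ to the regret.

In a given round $t$, write $\vartheta=e_0^\top\hat\theta_t$ and $v=e_0^\top V_t^{-1}e_0\le1$. By (ii), $v\le4/t$ when $t\ge\ell^2$.

\begin{lemma}\label{lem:dial}
Consider a round $t$ of a clean run of LinUCB$(\alpha)$, with $1\le\alpha\le2$, in which
\begin{equation}\label{eq:cal}
\vartheta=1-v+o(1)\sqrt v .
\end{equation}
\begin{enumerate}
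\item[(a)] $U_t(e_0)\ge1-o(1)$. If $t\ge\ell^2$, then $U_t(e_0)=1+o(1)$.
\item[(b)] Every fresh dial arm has index $\alpha\kappa+o(1)$.
\item[(c)] Let $t\ge\ell^2$ and $\alpha=\beta+u^*$. If $x(u,w)$ and $x(u^*,w^*)$ are fresh and $U_t(x(u,w))\ge U_t(x(u^*,w^*))$, then $|u-u^*|\le t^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $U_t(e_0)=1-v+\alpha\sqrt v+o(1)$, which gives (a). For a fresh arm, $V_t^{-1}w=w$ and $w^\top\hat\theta_t=0$, so its index is
\[
H(u)=a(u)\vartheta+\alpha\sqrt{a(u)^2v+b(u)^2}.
\]
This gives (b). For $t\ge\ell^2$, the derivative of $H-a-\alpha b$ on $[0,1/\ell]$ is
\[
a'(\vartheta-1)+\alpha\Big(\frac{aa'v+b}{\sqrt{a^2v+b^2}}-1\Big)=O(|\vartheta-1|+v)=o(1)\,t^{-1/2}.
\]
With \eqref{eq:parabola} we get $H(u)-H(u^*)\le-\frac12(u-u^*)^2+\frac12t^{-1/2}|u-u^*|$, and (c) follows.
\end{proof}

\subsection{The Cubic Term}

\begin{lemma}\label{lem:cubic}
For all $R,B\ge1$ there are instances $\theta^0,\theta^1,\dots,\theta^N$ with a common $\mathcal D$, and rates $\alpha_1,\dots,\alpha_N\in A$, such that:
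\begin{enumerate}
\item[(a)] On $\theta^0$, $R_T(1)=o(1)$.
\item[(b)] On $\theta^j$ with $j\ge1$, $R_T(\alpha_j)\le7R$, and $R_t(\alpha_j)\le R^2\sqrt t/(B\ell)$ for all $t\in[T]$.
\item[(c)] An algorithm with regret at most $B$ on $\theta^0$ has regret at least $c\,\ell^{-2}T\min\{1,R^3/B^2\}-1$ on some $\theta^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} Set
\[
N=\lceil\max\{R,4B\}\rceil,\qquad t_0=(N\ell/R)^2\ge\ell^2,\qquad q=\min\{1/2,R/t_0\}.
\]
Since $N\le5B$ or $N\le2R$, we have $q\ge c\,\ell^{-2}\min\{1,R^3/B^2\}$. Let $e_0,\dots,e_N$ be orthonormal. For $i\in[N]$ put $u_i=i/(N\ell)$, $\alpha_i=\beta+u_i$ and $x^{(i)}=x(u_i,e_i)=a_ie_0+b_ie_i$. With probability $q$ a round is \emph{rare} and has action set $\{\gamma e_0,x^{(1)},\dots,x^{(N)}\}$. Otherwise its action set is $\{e_0\}$. The parameters are
\[
\theta^0=e_0,\qquad\theta^j=e_0+2e_j .
\]
In a rare round the optimal arm is $\gamma e_0$ under $\theta^0$. Under $\theta^j$ it is $x^{(j)}$, whose mean is $2\kappa+o(1)$. In both cases every other arm has a gap between $1/2$ and $2$.

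\textbf{The indices.} Suppose that before round $t$ the arm $x^{(i)}$ was pulled $m_i$ times, with average reward $\bar y_i$ (zero if $m_i=0$). Let $r_i=(1+m_ib_i^2)^{-1/2}$, and write $x_s=\nu_se_0$ for the axis pulls. The block of $V_t$ on $e_1,\dots,e_N$ is diagonal with entries $r_i^{-2}$, and $e_0^\top V_te_i=m_ia_ib_i$. Block inversion gives
\begin{gather}
\frac1v=1+\sum_{\rm axis}\nu_s^2+\sum_im_ir_i^2a_i^2,\qquad
\frac\vartheta v=\sum_{\rm axis}\nu_sy_s+\sum_im_ir_i^2a_i\bar y_i,\label{eq:block1}\\
U_t(x^{(i)})=r_i^2a_i\vartheta+(1-r_i^2)\bar y_i+\alpha\sqrt{r_i^2b_i^2+r_i^4a_i^2v}.\label{eq:block2}
\end{gather}
Fix the instance $\theta^j$, where $j=0$ is allowed. Extend $\nu_s$ by the value $a_i/(1+b_i^2)$ when $x_s=x^{(i)}$ with $i\ne j$, and by $0$ when $x_s=x^{(j)}$. This is the sequence used in (iii).

Consider a clean run, and a round before which no $x^{(i)}$ with $i\ne j$ has been pulled twice. Then $Q_t\le1/v$, and \eqref{eq:block1} gives
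\[
\frac{\vartheta-1}v=-1+\sigma\sum_{s<t}\nu_s\xi_s+m_jr_j^2a_j(\bar y_j-a_j).
\]
The last term is absent if $j=0$. Otherwise it is $o(1)$, because $m_jr_j^2\le b_j^{-2}$, $a_j=o(1)$ and $\bar y_j=O(1)$. By (iii), condition \eqref{eq:cal} holds. So Lemma~\ref{lem:dial} applies, and \eqref{eq:block2} becomes
\begin{equation}\label{eq:index}
U_t(x^{(i)})=(1-r_i^2)\bar y_i+\alpha\kappa r_i+o(1).
\end{equation}

\textbf{Proof of (a).} For $\alpha=1$, fresh dial arms have index $\kappa+o(1)$, while $\gamma e_0$ has index at least $\gamma-o(1)$. By induction no dial arm is ever pulled, so a clean run has no regret.

\textbf{Proof of (b).} Let $\alpha=\alpha_j=\beta+o(1)$. A dial arm that has been pulled has $r_i\le\sqrt{3/5}$. If $i\ne j$, then also $\bar y_i=o(1)$, so its index is at most $0.65$ by \eqref{eq:index}. This is below the index of $\gamma e_0$. By induction no such arm is pulled twice, and the estimates above hold throughout a clean run. Once $x^{(j)}$ has been pulled, $\bar y_j=2\kappa+o(1)$, and so
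\begin{equation}\label{eq:lock}
U_t(x^{(j)})=\kappa\beta+\kappa(1-r_j)(2+2r_j-\beta)+o(1)\ge\kappa\beta+0.1 .
\end{equation}

Now take a rare round $t>t_0$. The arm $\gamma e_0$ has index $\gamma+o(1)$, and fresh dial arms have index $\kappa\beta+o(1)$. If $x^{(j)}$ has been pulled before, it is pulled again by \eqref{eq:lock}. If not, a fresh arm $x^{(i)}$ is pulled, and $|u_i-u_j|\le t_0^{-1/2}$ by Lemma~\ref{lem:dial}(c). At most $2N\ell/\sqrt{t_0}=2R$ indices $i\ne j$ satisfy this, and each is pulled at most once. The expected number of rare rounds up to $t_0$ is at most $qt_0\le R$. Hence $R_T(\alpha_j)\le2(R+2R)+o(1)\le7R$.

We also have $R_t(\alpha_j)\le2qt$. Taking the geometric mean of the two bounds and using $N\ge4B$,
\[
R_t(\alpha_j)\le\sqrt{14qRt}\le\frac{\sqrt{14}\,R^2\sqrt t}{N\ell}\le\frac{R^2\sqrt t}{B\ell}.
\]

\textbf{Proof of (c).} Under $\theta^0$ the expected number of dial pulls is at most $2B\le N/2$. So for some $j$, the first time $\tau$ at which $x^{(j)}$ is pulled satisfies $\Pr(\tau\le T)\le1/2$. The instances $\theta^0$ and $\theta^j$ agree on all other arms, so this also holds under $\theta^j$. The event $\{\tau\ge t\}$ is determined before round $t$. Thus the expected number of rare rounds $t\le\min\{\tau,T\}$ equals $q\sum_{t\le T}\Pr(\tau\ge t)\ge qT/2$. Under $\theta^j$, all but at most one of these rounds cost at least $1/2$. The regret is therefore at least $qT/4-1/2$.
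\end{proof}

\subsection{The Middle Term}

\begin{lemma}\label{lem:middle}
For every integer $M\ge16$ and every $B\ge1$ there are instances $\theta^0,\dots,\theta^M$ of dimension $2M+\lceil\ell\rceil+2$ with a common $\mathcal D$, and rates $\alpha_1,\dots,\alpha_M\in A$, such that:
\begin{enumerate}
\item[(a)] On $\theta^0$, $R_T(1)=o(1)$.
\item[(b)] On $\theta^j$ with $j\ge1$, $R_T(\alpha_j)\le C(\ell+M^3/B)$.
\item[(c)] An algorithm with regret at most $B$ on $\theta^0$ has regret at least $c\,\ell^{-2}T\min\{1,M/B\}$ on some $\theta^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} Set
\[
\eps=\frac{\sigma^2}{200}\min\Big\{1,\frac MB\Big\},\qquad F=\lceil\ell\rceil,\qquad t_0=\lceil2M\ell\rceil^2,\qquad q=\frac F{21t_0}\le\frac14 .
\]
Take orthonormal vectors $e_0,g,f_1,\dots,f_M,h_1,\dots,h_M,\phi_1,\dots,\phi_F$. For $k\in[M]$ put $u_k=k/(M\ell)$, $\alpha_k=\beta+u_k$, and
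\[
x^{(k)}=x\big(u_k,(g+f_k)/\sqrt2\big)=\frac{g+f_k}{\sqrt3}+o(1),\qquad z_k=\eps(h_k-f_k),\qquad z_0=\tfrac85\eps e_0 .
\]
There are three kinds of rounds:
\begin{itemize}
\item with probability $1/2$, the action set is $\{e_0\}$;
\item with probability $1/2-q$, it is $\{z_0,z_1,\dots,z_M\}$ (a \emph{payoff} round);
\item with probability $q$, it is $\{\gamma e_0,\rho\phi_1,\dots,\rho\phi_F,x^{(1)},\dots,x^{(M)}\}$ (a \emph{rare} round).
\end{itemize}
The \emph{delay arms} $\rho\phi_i$ postpone the first dial pull until $\vartheta$ is accurate. The parameters are
\[
\theta^0=e_0-9g,\qquad\theta^j=e_0-9g+\tfrac95h_j ,
\]
and have norm less than $10$. In a rare round $\gamma e_0$ is always optimal. In a payoff round $z_0$ has mean $\frac85\eps$ and the other arms have mean $0$, except that $z_j$ has mean $\frac95\eps$ under $\theta^j$.

In (iii) we use two sequences. The first has $x_s=\nu_se_0$ on axis pulls and $\nu_s=0$ otherwise. The second, on the instance $\theta^j$ with $j\ge1$, is $\nu_s'=\mathbf 1[x_s=z_j]$. We also require a clean run to have fewer than $F$ rare rounds among the first $t_0$. This fails with probability at most $\binom{t_0}Fq^F\le(\mathrm e/21)^F\le T^{-2}$.

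\textbf{Before the first dial pull.} Consider a round of a clean run, with $\alpha=1$ or $\alpha=\alpha_j$, before which only axis arms and delay arms have been pulled. Then $v=1/Q_t$ and $\vartheta=1-v+v\sigma\sum_{s<t}\nu_s\xi_s$, so \eqref{eq:cal} holds. By Lemma~\ref{lem:dial}(a), for $k\ge1$,
\[
U_t(z_0)\ge(\tfrac85-o(1))\eps>\sqrt2\,\alpha\eps=U_t(z_k).
\]
So a payoff round pulls the axis arm $z_0$, and the situation persists until a dial arm is pulled. In a rare round:
\begin{itemize}
\item an unused delay arm has index $\alpha\rho$;
\item a delay arm pulled once has index $\alpha\rho/\sqrt{1+\rho^2}+o(1)\le0.65$;
\item all dial arms are fresh and have index $\alpha\kappa+o(1)$;
\item $\gamma e_0$ has index at least $\gamma-o(1)$, and index $\gamma+o(1)$ if $t\ge\ell^2$.
\end{itemize}
For $\alpha=1$, the inequalities $\kappa<\rho<\gamma$ show that every rare round pulls $\gamma e_0$. This proves (a).

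Now run $\alpha=\alpha_j$ on $\theta^j$. No delay arm is pulled twice, and no dial arm is pulled while a delay arm is unused. Hence the time $\tau$ of the first dial pull exceeds $t_0$. Since $\gamma<\kappa\beta$, each rare round $t$ with $t_0<t\le\tau$ pulls an unused delay arm or a dial arm. So $\min\{\tau,T\}$ is at most the time of the $(F+1)$-th rare round after $t_0$, where we continue the sequence of action sets beyond $T$ if necessary. That time has expectation $t_0+(F+1)/q\le43t_0$. Finally, $\tau^{-1/2}<1/(M\ell)$, so by Lemma~\ref{lem:dial}(c) the arm pulled at time $\tau$ is $x^{(j)}$.

\textbf{After the first dial pull.} We show by induction that after time $\tau$ every payoff round pulls $z_j$ and every rare round pulls $\gamma e_0$. Suppose this holds before round $t>\tau$, and let $m$ be the number of pulls of $z_j$ so far. The coordinates $\phi_i$ form a separate block of $V_t$. The delay arms thus keep their indices, and we omit these coordinates from the next computation. Put
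\[
\bar\theta=e_0-\tfrac95(g+f_j),\qquad\text{so that}\qquad\theta^j-\bar\theta=-\tfrac{36}5g+\tfrac95f_j+\tfrac95h_j .
\]
This difference is orthogonal to $e_0$ and $z_j$. Its inner product with $x^{(j)}$ is $-\frac{27}{5\sqrt3}+o(1)$. By (i),
\[
x^{(j)}\big(y_\tau-\bar\theta^\top x^{(j)}\big)=-\tfrac95(g+f_j)+o(1).
\]
It follows that
\[
V_t(\hat\theta_t-\bar\theta)=-\bar\theta+\sum_{s<t}x_s(y_s-x_s^\top\bar\theta)
=\Big(\sigma\sum_{s<t}\nu_s\xi_s-1\Big)e_0+\Big(\sigma\sum_{s<t}\nu_s'\xi_s\Big)z_j+o(1).
\]
Since $V_t\succeq I$, we have $\norm{V_t^{-1}x}\le\norm x_{V_t^{-1}}\le\norm x$ for every $x$. Moreover $\norm{z_j}^2_{V_t^{-1}}\le1/(1+m)$, and $\norm{e_0}^2_{V_t^{-1}}\le1/(1+\sum_{s<t}\nu_s^2)\le4/t$. Applying $V_t^{-1}$ to the last display and using (iii) gives
\[
\hat\theta_t=\bar\theta+o(1).
\]
In particular $U_t(e_0)=1+o(1)$. For $k\notin\{0,j\}$, no pulled arm involves $f_k$ or $h_k$. Hence
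\[
U_t(z_j)\ge(\tfrac95-o(1))\eps,\qquad U_t(z_0)=(\tfrac85+o(1))\eps,\qquad U_t(z_k)=\sqrt2\,\alpha\eps ,
\]
and a payoff round pulls $z_j$. Every dial arm, including $x^{(j)}$, has index at most $-\frac9{5\sqrt3}+\kappa\beta+o(1)<0$. So a rare round pulls $\gamma e_0$, which completes the induction.

\textbf{Proof of (b).} A clean run has at most $F+1$ suboptimal rare rounds, each costing at most $20$. It loses $\eps/5$ in each payoff round before $\tau$, and nothing in any other round. Hence $R_T(\alpha_j)\le20(F+1)+9\eps t_0+o(1)$. Since $\sigma=1/(\alpha_-\ell)$, we have $\eps t_0=O(M^3/B)$.

\textbf{Proof of (c).} Let $N_k$ count the pulls of $z_k$, and let $\E_k$ denote expectation under $\theta^k$. Under $\theta^0$, each pull of $z_k$ with $k\ge1$ costs $\frac85\eps$. So some $j\in[M]$ satisfies
\[
\E_0N_j\le\min\Big\{\frac T{16},\frac{5B}{8\eps M}\Big\}.
\]
The instances $\theta^0$ and $\theta^j$ differ only in the mean of $z_j$. The divergence between the two laws of the trajectory is thus
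\[
\E_0N_j\cdot\frac{(9\eps/5)^2}{2\sigma^2}\le\frac{81}{80}\cdot\frac{\eps B}{\sigma^2M}<\frac1{128}.
\]
By Pinsker's inequality, $\E_jN_j\le T/16+T/16=T/8$. The expected number of payoff rounds is at least $T/4$, and under $\theta^j$ each of them costs at least $\eps/5$ unless $z_j$ is pulled. The regret on $\theta^j$ is therefore at least $\eps T/40$.
\end{proof}

\subsection{Proof of the Theorem}

We return to the original units, which changes regrets only by the constant factor $\alpha_-$. The instances $\theta^0$ of Lemmas~\ref{lem:cubic} and~\ref{lem:middle} have $R_T^*\le1$, so $\pi$ has regret at most $B$ on them. Put $B'=\max\{1,B/\alpha_-\}$ and $R'=R/C'$ for a large constant $C'$. If the constant $C$ in the theorem is large enough, then $R'\ge\ell$.

Apply Lemma~\ref{lem:middle} with $B'$ and $M=\lceil16(R'B')^{1/3}\rceil$, and Lemma~\ref{lem:cubic} with $R'$ and $B'$. All the resulting instances have $R_T^*=O(R')$, which is at most $R$ for large $C'$. Hence
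\[
W_\pi(R)\ge c\,\ell^{-2}T\min\{1,(R/B^2)^{1/3}\},\qquad
W_\pi(R)\ge c\,\ell^{-2}T\min\{1,R^3/B^2\}-\alpha_- .
\]
Since $B\le2ST$, the first inequality gives $W_\pi(R)\ge\max\{1,\alpha_-\}$ for large $T$. We can therefore drop the term $-\alpha_-$ from the second inequality after halving $c$. Together with $W_\pi(R)\ge W_\pi(1)$, it also gives $W_\pi(R)\ge B$. The largest of these three lower bounds is at least $c\,\ell^{-2}\Phi(B,R)$. \qed

\section{Proofs for Section~\ref{subsec:cons}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The terms $T(R/B^2)^{1/3}$ and $TR^3/B^2$ decrease in $B$. They equal $B$ at $B_1=R^{1/5}T^{3/5}$ and at $B_2=RT^{1/3}$, respectively. With $B^*=\max\{B_1,B_2\}$, we get $\Phi(B,R)\ge\min\{T,B^*\}$ for all $B$, and $\Phi(B^*,R)\le\min\{T,3B^*\}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

(b) Theorem~\ref{thm:lower} gives $c\,\ell^{-2}\min\{T,T^{5/2}/B^2\}\le T^{1-\eta}$. For large $T$ this forces $B^2\ge c\,\ell^{-2}T^{3/2+\eta}$.

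(c) Apply Lemma~\ref{lem:middle} with $M=\lfloor d/4\rfloor$ and $B=\sqrt{MT}/\ell$, and pad with unused coordinates to reach dimension $d$. Since $M^5\le T$, we have $M^3/B\le\ell$, so all the instances have $R_T^*=O(\ell)$. An algorithm either has regret above $B$ on $\theta^0$, or has regret at least $c\,\ell^{-2}TM/B=cB$ on some $\theta^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
For the upper bound let $B=4DT^{2/3}$. We may assume $B\le T$. Let $M$ be the largest power of two not exceeding $T^{1/3}$, and let $r=DM$. Then $M$ is a level and $R^*_{M^2}\le r\le B/(4M)$. Lemma~\ref{lem:master} bounds the regret by $CB\ell^4+T(4D/M+M/B)=O(\ell^4DT^{2/3})$.

For the lower bound apply Lemma~\ref{lem:cubic} with $R=DT^{1/3}$ and $B=DT^{2/3}$. Then $R^2/(B\ell)=D/\ell$. By parts (a) and (b), all the instances belong to the class in the theorem, also after the change of units. By part (c), an algorithm either has regret above $DT^{2/3}$ on $\theta^0$, or has regret at least $c\,\ell^{-2}\min\{T,DT^{2/3}\}-1$ on some $\theta^j$.
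\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noiseless}]
Use the units and notation of Appendix~\ref{app:dial}, with $\sigma=0$. Let $N=2T$ and $u_i=i/(N\ell)$. The fixed action set consists of $e_0$ and the arms
\[
x^{(i)}=-2a(u_i)e_0+\sqrt{b(u_i)^2-2a(u_i)^2}\;e_i,\qquad i\in[N].
\]
Let $\theta^j=-e_0+2e_j$ and $\alpha=\beta+u_j$. In round one, LinUCB pulls the longest arm $e_0$, after which $\vartheta=-1/2$ and $v=1/2$. In round two, $U_2(e_0)=\alpha/\sqrt2-1/2<1/4$, and $U_2(x^{(i)})=a(u_i)+\alpha b(u_i)$ exactly. By \eqref{eq:parabola}, LinUCB pulls the optimal arm $x^{(j)}$.

As long as it keeps doing so, \eqref{eq:block1}, applied with the coefficients of the present arms, gives $\vartheta=-1/2+o(1)$ and $v=1/2+o(1)$. Then \eqref{eq:block2} yields \eqref{eq:index} and \eqref{eq:lock}, while every other arm has index at most $\kappa\beta+o(1)$. So $x^{(j)}$ is pulled in all later rounds, and $R_T(\alpha)\le3$.

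An arbitrary algorithm pulls at most $T=N/2$ distinct arms. Hence, under the parameter $-e_0$, some $x^{(j)}$ is never pulled with probability at least $1/2$. The same holds under $\theta^j$, which agrees with $-e_0$ on all other arms. Under $\theta^j$ all those arms have gap at least $1$, so the regret is at least $T/2$.
\end{proof}

\end{document}
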